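# A SHORT PROOF OF WATANABE'S THEOREM ON STOCHASTIC APPROXIMATION WITH DEPENDENT RANDOM VARIABLES

Claude

*Autonomous unpublished manuscript*

## Summary

Watanabe (1981) proved that the procedure $X_{n+1}=X_n-a_n\Phi_n(X_n,Y_n)$, driven by dependent observations $Y_n$, tracks a slowly moving root $\theta_n$ almost surely, under certain step-size, drift, growth, moment and mixing conditions. We give a short self-contained proof under the same conditions. It uses a logarithmic Lyapunov function with a truncated correction term. No preliminary bound on the iterates, strong law of large numbers or maximal inequality is needed. Three of the original hypotheses turn out to be superfluous.

## 1. Introduction.

Consider random vectors $Y_n$ in $\mathbf R^M$, Borel maps $\Phi_n:\mathbf R^N\times\mathbf R^M\to\mathbf R^N$, and roots $\theta_n$ of the equations $\mathrm E\Phi_n(x,Y_n)=0$. Starting from a constant $X_1$, the Robbins–Monro procedure is

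$$X_{n+1}=X_n-a_n\Phi_n(X_n,Y_n).\tag{1.1}$$

The main result of Watanabe [9, Theorem 1] states that $|X_n-\theta_n|\to0$ a.s. under conditions A1 to A4 and B1 to B7, which are recalled in Section 3.

The proof in [9] has four stages. It establishes a growth bound for the iterates, and it quotes a strong law for mixing sequences. It then combines the two, through three separate estimates, into a strong law for the state-dependent noise. Finally it applies a lemma on recursive inequalities with averaged errors.

We avoid these stages by two devices. First, we work with $\log(1+|X_n-\theta_n|^2)$. On this scale the coefficient of the noise is bounded and varies slowly, wherever $X_n$ may be, so no growth bound is required. Second, we cancel the noise by a correction term and truncate that term at a small level. The truncated term is small by construction, and a second-moment estimate shows that the cost of truncating is summable. This removes the need for a strong law.

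Correcting a Lyapunov function by a tail sum of the noise is the idea of Kushner's perturbed Lyapunov function method; see [6]. Logarithms of norms are classical in stochastic stability [5]. Our last inequality, (4.9), is an elementary case of the recursions of Dvoretzky [3] and Derman and Sacks [2], which are also used in [9]. The closest argument known to us is that of Laruelle and Pagès [7], who combine the square root of a Lyapunov function with summation by parts and Hölder's inequality. They treat a fixed root, and they assume an almost sure rate in the law of large numbers, the kind of input that truncation makes unnecessary here. We have not met this truncation step elsewhere. Other work on dependent observations includes [1], [8] and Watanabe's later paper [10]; we have not been able to compare our proof with the full texts of these three.

Section 2 contains the notation and a variance bound, Section 3 the assumptions, and Section 4 the theorem and its proof. Section 5 gives two applications.

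## 2. Notations and a lemma.

All Euclidean norms and inner products are written $|\cdot|$ and $\langle\cdot,\cdot\rangle$. We put $\|Z\|=(\mathrm E|Z|^2)^{1/2}$ for a random vector, and $\Delta x_n=x_{n+1}-x_n$ for any sequence. Let $\mathcal A_n=\sigma(Y_n)$ and

$$\phi(\mathcal A',\mathcal A'')=\sup_{B\in\mathcal A''}\operatorname*{ess\,sup}|P(B\mid\mathcal A')-P(B)|,\qquad \lambda_n=\sup_m\phi^{1/2}(\mathcal A_m,\mathcal A_{m+n}).$$

The following lemma is a standard consequence of Ibragimov's covariance inequality [4]. We include the classical proof of both.

LEMMA. *If each $Z_k$ is $\mathcal A_k$-measurable, square integrable and centered, then*

$$\Big\|\sum_{k=m}^nZ_k\Big\|^2\le\Big(1+4\sum_{j\ge1}\lambda_j\Big)\sum_{k=m}^n\|Z_k\|^2 .$$

PROOF. Let $k<l$, and let $u=\sum u_i1_{A_i}$ and $v=\sum v_j1_{B_j}$, where $\{A_i\}\subset\mathcal A_k$ and $\{B_j\}\subset\mathcal A_l$ are finite partitions. Put $p_{ij}=P(A_i\cap B_j)-P(A_i)P(B_j)$. Clearly $\sum_i|p_{ij}|\le2P(B_j)$. Grouping the $B_j$ by the sign of $p_{ij}$ gives $\sum_j|p_{ij}|\le2\lambda_{l-k}^2P(A_i)$. By the Schwarz inequality,

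$$|\mathrm E\langle u,v\rangle-\langle\mathrm Eu,\mathrm Ev\rangle|\le\sum_{i,j}|p_{ij}||u_i||v_j|\le2\lambda_{l-k}\|u\|\,\|v\|.$$

Simple functions are dense in $L^2$, so $|\mathrm E\langle Z_k,Z_l\rangle|\le\lambda_{l-k}(\|Z_k\|^2+\|Z_l\|^2)$. Now expand the square. ∎

## 3. Assumptions.

These are the hypotheses of [9, Theorem 1], with their original labels. The sequence $a_n$ is positive and decreasing, and all functions are Borel. The constants $K_i$, the numbers $\varepsilon_n,b_n,c_n,d_n$ and the functions $g_n,h_n,\alpha_n,\beta_n$ are non-negative. Inequalities hold for all $n,x,x',y$ unless a restriction is stated.

**A1:** $a_n\to0$ and $\sum a_n=\infty$.

**A2:** $\sum a_n\delta_n<\infty$ for a positive non-increasing sequence $\delta_n\to0$.

**A3:** $a_n\delta_n^{-3}$ decreases strictly to $0$.

**A4:** $\sup_n|a_n^{-1}-a_{n+1}^{-1}|<\infty$.

**B1:** There are $\alpha_0>0$, $\varepsilon_n\to0$, real functions $f_n$ and $\mathbf R^{N_0}$-valued functions $F_n,G_n$ such that, whenever $|x-\theta_n|^2>\varepsilon_n$,
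$$\langle x-\theta_n,\Phi_n(x,y)\rangle\ge\max\{f_n(x,y),\ \alpha_0|x-\theta_n|^2+\langle F_n(x),G_n(y)\rangle\}.$$

**B2:** $|f_n(x,y)|\le g_n(y)|x-\theta_n|^2+h_n(y)$, where $\sum a_n\mathrm Eg_n(Y_n)<\infty$ and $\sum a_n\delta_n^2\mathrm Eh_n(Y_n)<\infty$.

**B3:**

- (i) $|F_n(x)|\le K_1|x-\theta_n|^2+K_2|x-\theta_n|+K_3$;
- (ii) $|F_n(x)-F_n(x')|\le K_4(|x-\theta_n|+|x'-\theta_n|+1)|x-x'|$;
- (iii) $|F_n(x)-F_{n+1}(x)|\le b_n|x-\theta_n|^2+c_n|x-\theta_n|+d_n$;
- (iv)–(vi) $\sum(b_n\delta_n+c_n\delta_n^2+d_n\delta_n^3)<\infty$ and $\sup_n c_n\delta_n<\infty$.

**B4:** (i) $\mathrm EG_n(Y_n)\to0$; (ii) $\sum a_n^2\delta_n^{-6}\|\xi_n\|^2<\infty$, where $\xi_n=G_n(Y_n)-\mathrm EG_n(Y_n)$.

**B5:** (i) $|\Phi_n(x,y)|^2\le\alpha_n(y)|x-\theta_n|^2+\beta_n(y)$; (ii) $\sum a_n\delta_n\mathrm E\alpha_n(Y_n)<\infty$; (iii) $\sum a_n\delta_n^3\mathrm E\beta_n(Y_n)<\infty$.

**B6:** (i) $\limsup_n\phi(\bigvee_{i\le n}\mathcal A_i,\bigvee_{i\ge n+n_0}\mathcal A_i)<1$ for some $n_0$; (ii) $\sum\lambda_n<\infty$.

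**B7:** $|\Delta\theta_n|=o(a_n)$.

Let **B1′** denote B1 with $f_n$ deleted from the maximum. Put

$$m_n=1+\mathrm E\alpha_n(Y_n)+\mathrm E\beta_n(Y_n),\qquad t_n=b_n+c_n+d_n.$$

The conditions involving $\delta_n$ will be used only through the following consequence.

**D:** There are a positive non-increasing sequence $\rho_n$ and a constant $K_0$ with

$$\text{(i) } a_n\le K_0\rho_n,\qquad\text{(ii) }\sum\rho_n(a_nm_n+t_n)<\infty,\qquad\text{(iii) }\sum_{k\ge n}a_k^2\|\xi_k\|^2\le K_0\rho_n^2.$$

To obtain D, take $\rho_n=\delta_n^3$. Then (i) follows from A3. Since $\delta_n$ is bounded, (ii) follows from A2, B3(iv)–(vi) and B5(ii),(iii). Since $\delta_k\le\delta_n$ for $k\ge n$, (iii) follows from B4(ii).

## 4. Results.

THEOREM. *Under A1 to A4 and B1 to B7, the process (1.1) satisfies*

$$\lim_{n\to\infty}|X_n-\theta_n|=0\quad a.s.$$

*In fact A1, B1′, B3(i)–(iii), B4(i), B5(i), B6(ii), B7 and D suffice. In particular, A4, B2 and B6(i) may be omitted.*

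PROOF. By Section 3, it is enough to work under the second list of conditions. Put

$$z_n=X_n-\theta_n,\qquad q_n=(1+|z_n|^2)^{1/2},\qquad U_n=\log q_n,$$

$$H_n=q_n^{-2}F_n(X_n),\qquad s_n=a_n\big(1+\alpha_n(Y_n)+\beta_n(Y_n)\big)^{1/2}.$$

By B3(i), $|H_n|\le K:=K_1+K_2+K_3$. We must show that $U_n\to0$ a.s.

*Step 1: a summable error.* By the Lemma, B6(ii) and D(iii), the series $R_n=\sum_{k\ge n}a_k\xi_k$ converges in $L^2$, and $\|R_n\|=O(\rho_n)$. Define

$$r_n=s_n^2+(s_n+t_n)(|R_n|+|R_{n+1}|).$$

We have $\mathrm Es_n^2=a_n^2m_n\le K_0\rho_na_nm_n$ and $\|s_n\|\le a_nm_n$. The Schwarz inequality therefore gives $\mathrm Er_n=O(\rho_n(a_nm_n+t_n))$, which is summable by D(ii). Hence, almost surely,

$$\sum r_n<\infty\qquad\text{and}\qquad \Delta R_n=-a_n\xi_n\ \text{ for all }n.\tag{4.1}$$

Fix a sample point at which (4.1) holds. The rest of the proof is deterministic. Since $s_n^2\le r_n\to0$ and B7 holds, we may confine ourselves to $n$ so large that $|\Delta\theta_n|\le a_n\le s_n\le1$.

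*Step 2: the effect of one iteration.* By B5(i), $|\Delta X_n|\le s_nq_n$, so $|\Delta z_n|\le2s_nq_n$. Thus

$$\eta_n:=\frac{q_{n+1}^2}{q_n^2}-1=\frac{2\langle z_n,\Delta z_n\rangle+|\Delta z_n|^2}{q_n^2}$$

satisfies $|\eta_n|\le8s_n$. From $\Delta U_n=\frac12\log(1+\eta_n)\le\frac12\eta_n$ we get both

$$\Delta U_n\le4s_n\tag{4.2}$$

and

$$\Delta U_n\le-a_nq_n^{-2}\langle z_n,\Phi_n(X_n,Y_n)\rangle+|\Delta\theta_n|+2s_n^2.\tag{4.3}$$

Next,

$$\Delta H_n=\frac{F_{n+1}(X_{n+1})-F_n(X_{n+1})}{q_n^2}+\frac{F_n(X_{n+1})-F_n(X_n)}{q_n^2}-\eta_nH_{n+1}.$$

Since $|X_{n+1}-\theta_n|\le2q_n$, B3 bounds the norms of these three terms by $4t_n$, $4K_4s_n$ and $8Ks_n$. So $|\Delta H_n|\le C(s_n+t_n)$ for a constant $C$. By (4.1), the correction term $Q_n=\langle H_n,R_n\rangle$ then satisfies

$$-a_n\langle H_n,\xi_n\rangle=\Delta Q_n-\langle\Delta H_n,R_{n+1}\rangle\le\Delta Q_n+Cr_n.\tag{4.4}$$

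Fix $\tau>0$ and put $\kappa=\frac12\alpha_0(1-e^{-2\tau})$. If $U_n>\tau$ and $n$ is large, then $|z_n|^2>e^{2\tau}-1>\varepsilon_n$ and $\alpha_0|z_n|^2q_n^{-2}>2\kappa$. In that case B1′ and (4.3) give

$$\Delta U_n\le-2\kappa a_n-a_n\langle H_n,\xi_n\rangle+\big(Ka_n|\mathrm EG_n(Y_n)|+|\Delta\theta_n|\big)+2s_n^2.\tag{4.5}$$

The term in parentheses is $o(a_n)$ by B4(i) and B7. Using (4.4), we obtain for large $n$

$$\Delta U_n+\kappa a_n\le\Delta Q_n+(C+2)r_n\qquad\text{if }U_n>\tau.\tag{4.6}$$

*Step 3: truncation.* Let $\bar Q_n$ be the point of $[-\tau,\tau]$ nearest to $Q_n$. Truncation is non-decreasing and 1-Lipschitz, so $\Delta\bar Q_n=\mu_n\Delta Q_n$ for some $\mu_n\in[0,1]$. We take $\mu_n=1$ when $Q_n$ and $Q_{n+1}$ both lie in $[-\tau,\tau]$. In every case, then, $1-\mu_n\le(|Q_n|+|Q_{n+1}|)/\tau$. As $|Q_n|\le K|R_n|$, it follows that

$$(1-\mu_n)s_n\le Kr_n/\tau.\tag{4.7}$$

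By (4.2), $\Delta U_n+\kappa a_n\le(4+\kappa)s_n$. Add $1-\mu_n$ times this inequality to $\mu_n$ times (4.6), and use (4.7). With $C'=C+2+(4+\kappa)K/\tau$, we find for large $n$

$$\Delta U_n+\kappa a_n\le\Delta\bar Q_n+C'r_n\qquad\text{if }U_n>\tau.\tag{4.8}$$

Finally, put

$$W_n=U_n-\bar Q_n+C'\sum_{k\ge n}r_k,$$

and let $n$ be large. If $U_n>\tau$, then (4.8) says that $W_{n+1}\le W_n-\kappa a_n$. If $U_n\le\tau$, then (4.2) gives $W_{n+1}\le2\tau+4s_n+C'\sum_{k>n}r_k\le3\tau$. Hence, for all large $n$,

$$W_{n+1}\le\max\{3\tau,\ W_n-\kappa a_n\}.\tag{4.9}$$

Because $\sum a_n=\infty$, such a sequence eventually enters $(-\infty,3\tau]$, and by (4.9) it then stays there. Thus $0\le U_n\le W_n+\tau\le4\tau$ for all large $n$. Since $\tau>0$ was arbitrary, $U_n\to0$. ∎

## 5. Examples.

Other choices of $\rho_n$ in D give two further consequences.

EXAMPLE 1. Assume A1, A2, B6(ii), B7 and $\sum a_n^2\delta_n^{-2}<\infty$. Suppose that, for constants $\alpha_0,L>0$,

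$$\langle x-\theta_n,\Phi_n(x,y)\rangle\ge\alpha_0|x-\theta_n|^2+\langle x-\theta_n,\gamma_n(y)\rangle,\qquad|\Phi_n(x,y)|^2\le L|x-\theta_n|^2+\beta_n(y),$$

where $\mathrm E\gamma_n(Y_n)\to0$, and $\|\gamma_n(Y_n)\|$ and $\mathrm E\beta_n(Y_n)$ are bounded.

Take $F_n(x)=x-\theta_n$ and $G_n=\gamma_n$. Then $m_n$ is bounded and we may take $t_n=|\Delta\theta_n|=O(a_n)$, so D holds with $\rho_n=\delta_n$. Hence $|X_n-\theta_n|\to0$ a.s. This contains the almost sure assertion of [9, Theorem 2]. The mean-square assertion of that theorem is a separate result and is not treated here.

EXAMPLE 2. Using row vectors, let $\Phi_n(x,y)=(x-\theta_n)A_n(y)+\Gamma_n(y)$, where $A_n(y)$ is an $N\times N$ matrix. Suppose that the entries of $A_n(Y_n)$ and $\Gamma_n(Y_n)$ have uniformly bounded second moments, that $\mathrm E\Gamma_n(Y_n)=0$, and that for some $\alpha_0>0$

$$\langle z,z\,\mathrm EA_n(Y_n)\rangle\ge\alpha_0|z|^2\qquad\text{for all }z\text{ and }n.$$

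Let $a_n=n^{-p}$ with $3/4<p\le1$, and assume B6(ii) and B7.

With $z=x-\theta_n$, condition B1′ holds for

$$F_n(x)=(z\otimes z,\ z),\qquad G_n(y)=\big(A_n(y)-\mathrm EA_n(Y_n),\ \Gamma_n(y)\big).$$

The inequality $|z\otimes z-w\otimes w|\le(|z|+|w|)|z-w|$ gives B3(i)–(iii) with $t_n=O(a_n)$. Conditions B4(i) and B5(i) hold, with $\|\xi_n\|$ and $m_n$ bounded. Condition D holds with $\rho_n=n^{1/2-p}$, because $\sum n^{1/2-2p}<\infty$. Therefore $|X_n-\theta_n|\to0$ a.s.

Example 2 of [9] takes $p=1$ and, in order to secure B2, also requires $\langle z,zA_n(y)\rangle\ge0$ for every $y$. Here positivity is required only of the mean matrix.

## References

[1] BORODIN, A. N., *A stochastic approximation procedure in the case of weakly dependent observations*, Theory Probab. Appl., **24** (1979), 34–52.

[2] DERMAN, C. and SACKS, J., *On Dvoretzky's stochastic approximation theorem*, Ann. Math. Statist., **30** (1959), 601–606.

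[3] DVORETZKY, A., *On stochastic approximation*, Proc. Third Berkeley Symp. Math. Statist. Probab., **1** (1956), 39–55.

[4] IBRAGIMOV, I. A., *Some limit theorems for stationary processes*, Theory Probab. Appl., **7** (1962), 349–382.

[5] KHASMINSKII, R., Stochastic Stability of Differential Equations (2nd edition), Springer, Heidelberg, 2012.

[6] KUSHNER, H. J. and YIN, G. G., Stochastic Approximation and Recursive Algorithms and Applications (2nd edition), Springer, New York, 2003.

[7] LARUELLE, S. and PAGÈS, G., *Stochastic approximation with averaging innovation applied to finance*, Monte Carlo Methods Appl., **18** (2012), 1–51; arXiv:1007.3578.

[8] SOLO, V., *Stochastic approximation with dependent noise*, Stochastic Process. Appl., **13** (1982), 157–170.

[9] WATANABE, M., *A stochastic approximation with a sequence of dependent random variables*, Bull. Math. Statist., **19** (3/4) (1981), 25–42.

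[10] WATANABE, M., *A stochastic approximation from dependent observations*, Z. Wahrsch. Verw. Gebiete, **62** (1983), 279–292.
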